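# Sharp Solvability Conditions and Convergence Rates for Spectral Approximations of Parametric Constrained Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Anitescu's spectral Galerkin method for parametric optimization problems with a coercive objective and equality constraints of full rank. His main solvability theorem requires an infinitely differentiable solution mapping and a small variation bound $cC_G<1/4$. For tensor Jacobi weights with exponents at least $-1/2$, we prove solvability for all large degrees when $cC_G<1$ and the solution has Hölder smoothness $s>s_W$. Here $s_W=0$ for Chebyshev weights and $s_W=m/2$ for Legendre weights in $m$ parameters. Neither the constant $1$ nor the threshold $s_W$ can be improved in general. The variation bound is unnecessary for one parameter and one constraint. It is also unnecessary if the test degree is lowered by a fixed, problem-dependent amount.

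Suppose also that the multiplier is equally smooth, the minimizer is unique and satisfies second-order sufficiency, and the objective grows at least linearly. After a sufficiently large fixed quadratic penalty is added, the discrete global minimizer is unique for large degrees. It converges uniformly, and quasi-optimally in mean square. No smoothness of the discrete solutions is assumed. Without the penalty, convergence can fail.

**Key words.** spectral approximations, Jacobi polynomials, parametric problems, constrained optimization, finite sections.

**AMS subject classifications.** 65K05, 42C05, 90C31.

## 1. Introduction

Consider an optimization problem in $n$ variables with $p$ equality constraints, whose data depend on a parameter $\omega\in\Omega\subset\mathbb R^m$ with probability density $W$. Anitescu [1] proposed to approximate the whole solution mapping $x^*(\omega)$ at once. One substitutes a polynomial of total degree $K$ for the unknown, averages the objective, and makes the constraint residual orthogonal to the polynomials of degree at most $K$. This gives one nonlinear program, (SO($K$)). Its optimality conditions are the equations of the spectral stochastic finite-element method (SFEM) [7].

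It is not evident that (SO($K$)) is even feasible. Theorem 3.8 of [1] proves solvability for large $K$ if $x^*$ is infinitely differentiable and $cC_G<1/4$. Here $C_G$ bounds the constraint Jacobian, and $c$ measures the variation of its right inverse. Finite smoothness is treated only for $m=1$ and the Chebyshev weight [1, Theorem 3.9]. Theorem 3.10 of [1] gives subsequential convergence, without a rate, if the discrete solutions are assumed to be uniformly smooth. That paper leaves open the treatment of less smooth solutions, the derivation of uniform smoothness from second-order conditions, and convergence under inequality constraints.

The closest later result that we know is due to Venier, Gonnella, Pichi, and Rozza [17]. They prove convergence of Legendre–Galerkin solutions of nonlinear equations with one parameter, and uniqueness under global growth conditions. They require Sobolev smoothness above $1$, which implies Hölder smoothness above $1/2$. They also require a definite Jacobian, which excludes saddle-point systems. Hakula and Laaksonen [10] analyze a Galerkin inverse iteration for eigenvalue problems. Other approximations of solution mappings by a single optimization problem appear in [6, 11, 14].

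Our results, under the regularity assumptions of Section 3.2, are as follows.

1. **Solvability (Theorem 3.8).** The bound $1/4$ is replaced by $1$, and infinite smoothness by Hölder smoothness $s>s_W$. For Chebyshev weights, any positive Hölder exponent suffices in every dimension. No variation bound is needed for Jacobi weights when $m=p=1$. None is needed in general if the constraints are tested at degree $K-\ell$ for a suitable fixed $\ell$.
2. **Convergence (Theorem 3.9).** Under second-order conditions, with an equally smooth multiplier and a fixed exact penalty parameter, the global minimizer is unique and converges at the best-approximation rate. For smooth solutions and multipliers, the uniform smoothness assumed in [1] follows. No penalty is needed for strongly convex objectives with affine constraints.
3. **Sharpness (Sections 4.3–4.5).** The threshold $s_W$ cannot be lowered for any of the Jacobi weights considered. The constant $1$ is optimal for Legendre and Chebyshev weights with $m\ge2$. The penalty cannot be omitted in general. In particular, for Legendre weights the standing assumptions of [1] guarantee solvability for all large $K$ exactly when $m\le3$.

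The main step is to show that mean-square stability of the Galerkin matrices implies their stability in weighted $L^q$ norms for every finite $q\ge2$. We use Askey's transplantation theorem [2] and a spectral radius argument. Spectral radius arguments and approximation by banded matrices are familiar from the theory of inverse-closed algebras [8, 9]. The transfer of stability between exponents is known for $\ell^q$ norms of coefficients [15] and for Toeplitz operators [3]. Here it is needed for function norms, with total-degree truncation and Hölder coefficients.

The other tools are classical: Brezzi's conditions [4], a contraction argument as in [5], and Rockafellar's exact augmented Lagrangian [13]. Lowering the test degree is a form of the rectangular finite section method [9].

## 2. Background on Spectral Methods

Let $\Omega$ be compact with nonempty interior. We write $\langle v\rangle=\int_\Omega vW\,d\omega$ and assume that $\|v\|_W=\langle|v|^2\rangle^{1/2}$ is a norm on continuous functions. The polynomials of total degree at most $K$ form the space $\mathcal P_K$, and $\Pi_K$ is the orthogonal projection onto it. Constants $C$ never depend on $K$.

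For $s=r+\sigma$, with $r\in\mathbb N_0$ and $0<\sigma\le1$, let $\mathrm{Lip}(s)$ consist of the restrictions to $\Omega$ of functions whose derivatives of order $r$ are $\sigma$-Hölder. Thus $\mathrm{Lip}(2)$ means Lipschitz first derivatives. Jackson's theorem gives

$$\min_{u\in\mathcal P_K}\|v-u\|_\infty\le CK^{-s},\qquad v\in\mathrm{Lip}(s).\tag{2.1}$$

Throughout, $W$ is of one of two types.

**(J)** $\Omega=[-1,1]^m$ and $W=\prod_iw_i(\omega_i)$, where $w_i(t)$ is the probability density proportional to $(1-t)^{\alpha_i}(1+t)^{\beta_i}$ and $\alpha_i,\beta_i\ge-1/2$. We set

$$s_W=\sum_{i=1}^m\Big(\max\{\alpha_i,\beta_i\}+\frac12\Big).$$

**(N)** $W$ is any other weight for which $\|v\|_\infty\le CK^{s_W}\|v\|_W$ on $\mathcal P_K$, for some exponent again denoted by $s_W$. Condition (2.4) of [1] provides such an exponent.

The orthonormal polynomials $\phi_j$ of a univariate Jacobi weight satisfy [16]

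$$t\phi_j=a_{j+1}\phi_{j+1}+b_j\phi_j+a_j\phi_{j-1},\qquad a_j=\tfrac12+O(j^{-2}),\quad b_j=O(j^{-2}),\tag{2.2}$$

$$0<\phi_j(1)\sim\mathrm{const}\cdot j^{\alpha+1/2},\qquad |\phi_j^{(i)}|\le C_i(j+1)^i\ \text{ on compact subsets of }(-1,1).\tag{2.3}$$

For type (J), let $P_k$, $k\in\mathbb N_0^m$, be their tensor products. Put $h(\theta)=\prod_i(w_i(\cos\theta_i)\sin\theta_i)^{1/2}$, which is bounded, and define

$$\|v\|_q=\big\|h(\theta)\,v(\cos\theta_1,\dots,\cos\theta_m)\big\|_{L^q((0,\pi)^m)},\qquad s_q=s_W+\frac mq,\qquad 2\le q<\infty.$$

Then $\|\cdot\|_2=\|\cdot\|_W$. For type (N) we allow only $q=2$, with $\|\cdot\|_2=\|\cdot\|_W$ and $s_2=s_W$. The same symbols denote the induced operator norms. In both cases $\|uv\|_q\le\|u\|_\infty\|v\|_q$ and $\|v\|_q\le C\|v\|_\infty$.

**Theorem 2.1 (Askey [2]).** *Let $m=1$, $\alpha,\beta\ge-1/2$, and $1<q<\infty$. The $L^q(0,\pi)$ norms of $h(\theta)\sum c_j\phi_j(\cos\theta)$ and $\sum c_j\cos j\theta$ are equivalent, uniformly over finite sequences $(c_j)$.*

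By M. Riesz's theorem, the projection onto nonnegative frequencies is bounded on $L^q(\mathbb T)$ for $1<q<\infty$ [18]. The cosine sum may therefore be replaced by $\sum c_je^{ij\theta}$. Applying this in one variable at a time gives, for type (J),

$$\Big\|\sum c_kP_k\Big\|_q\asymp\Big\|\sum c_ke^{ik\cdot\theta}\Big\|_{L^q(\mathbb T^m)}.\tag{2.4}$$

On the right side, index shifts are isometries. Restriction of the coefficients to $\{k_i\le t\}$ or to $\{k_1+\dots+k_m\le t\}$ is bounded uniformly in $t$. This is again Riesz's theorem, after a unimodular change of variables in the second case.

**Lemma 2.2.** *For every allowed $q$, we have $\|\Pi_Kv\|_q\le C\|v\|_q$ for continuous $v$, and $\|v\|_\infty\le CK^{s_q}\|v\|_q$ for $v\in\mathcal P_K$.*

**Proof.** Only type (J) needs an argument. The first bound follows from (2.4) and the density of polynomials.

For the second, Bernstein's inequality shows that $|v(\cos\theta_1,\dots,\cos\theta_m)|\ge\|v\|_\infty/2$ on some cube in $[0,\pi]^m$ of side $1/(2mK)$. The concentric cube with one third of that side lies at distance at least $1/(6mK)$ from the boundary, so $h\ge C^{-1}K^{-s_W}$ on it. Integration over this smaller cube proves the bound. □

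When $m=1$ we also track the coefficients near the truncation degree. For a bounded sequence $v_K\in L^2_W$, the functions $\sum_{j\le K}\langle v_K\phi_{K-j}\rangle e^{ij\theta}$ are bounded in $L^2(\mathbb T)$. Along a subsequence they have a weak limit $V$, which we call the *edge limit*. Let $\mathcal H^2$ be the Hardy space, the closed span of $e^{ij\theta}$, $j\ge0$.

**Lemma 2.3.** *Let $m=1$, let $W$ be of type (J), let $v_K$ have edge limit $V$, and let $\varphi$ be continuous.*

*(a) The sequence $\varphi v_K$ has edge limit $\varphi(\cos\theta)V$.*

*(b) If $\Pi_Kv_K\to0$ in $L^2_W$, then $V\perp\mathcal H^2$.*

*(c) If $v_K\in\mathcal P_K$, then $V\in\mathcal H^2$. If also $V=0$, then $\|(I-\Pi_K)(\varphi v_K)\|_W\to0$.*

*(d) If $U_1\in\mathcal H^2$, $U_2\perp\mathcal H^2$, and $U_1\overline{U_2}$ is real, then $U_1\overline{U_2}=0$.*

**Proof.** Part (a) follows from (2.2) for polynomial $\varphi$, and then by uniform approximation. Part (b) and the first claim in (c) are immediate.

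If $v_K\in\mathcal P_K$ and $\varphi$ has degree $d$, then $(I-\Pi_K)(\varphi v_K)$ involves only the indices $K+1,\dots,K+d$. When $V=0$, these coefficients tend to zero by (a). Uniform approximation completes (c).

In (d), the Fourier coefficients of $U_1\overline{U_2}$ with index at most $0$ vanish. Since the function is real, all of them vanish. □

Part (d) is the argument behind Coburn's lemma for Toeplitz operators [3].

## 3. Constrained Optimization Problems

Let $f:\mathbb R^n\times\Omega\to\mathbb R$ and $g:\mathbb R^n\times\Omega\to\mathbb R^p$ be continuous. Let $x^*(\omega)$ be a continuous solution mapping of

$$(\mathrm O)\qquad\min_x f(x,\omega)\quad\text{subject to}\quad g(x,\omega)=0,$$

and put $f^*(\omega)=f(x^*(\omega),\omega)$. We often omit the argument $\omega$.

### 3.1. SFEM formulations

For an integer $\ell\ge0$ and a number $\rho\ge0$, both independent of $K$, consider

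$$(\mathrm{SO}(K,\ell,\rho))\qquad\min_{x\in\mathcal P_K^n}F_\rho(x)=\Big\langle f(x)+\frac\rho2|g(x)|^2\Big\rangle\quad\text{subject to}\quad\Pi_{K-\ell}\,g(x)=0.$$

The problem (SO($K$)) of [1] is the case $\ell=\rho=0$. Taking $\rho>0$ amounts to discretizing an equivalent statement of (O).

Write $z=(x,\lambda)$ and $L_\rho(z)=f(x)+\lambda^Tg(x)+\frac\rho2|g(x)|^2$. Let $S_K$ be the orthogonal projection onto $Z_K=\mathcal P_K^n\times\mathcal P_{K-\ell}^p$. As in [1, Theorem 3.1], the optimality conditions are

$$S_K\nabla_zL_\rho(z_K)=0,\qquad z_K\in Z_K.\tag{3.1}$$

### 3.2. Assumptions

A *tube* around $x^*$ is a set $\{(x,\omega):|x-x^*(\omega)|\le\delta\}$ with $\delta>0$. Solvability uses only the first two of the following assumptions.

**[B1]** $f(x,\omega)\to\infty$ as $|x|\to\infty$, uniformly in $\omega$.

**[B2]** On a tube, $\nabla_xg$ exists and is Lipschitz in $x$, uniformly in $\omega$. The $p\times n$ matrix $G(\omega)=\nabla_xg(x^*(\omega),\omega)$ is Hölder continuous and has rank $p$ on $\Omega$.

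**[B3]** On a tube, the first and second $x$-derivatives of $f$ and $g$ are jointly continuous and are Lipschitz in $x$, uniformly in $\omega$. With $\lambda^*(\omega)$ the Lagrange multiplier, $H(\omega)=\nabla^2_{xx}L_0(x^*,\lambda^*)$ is Hölder continuous and positive definite on $\ker G(\omega)$.

**[B4]** For every $\omega$, $x^*(\omega)$ is the only global minimizer of (O). Moreover, $f(x,\omega)\ge a|x|-C$ for some $a>0$.

Fix a continuous right inverse $G^\dagger$ of $G$, and set

$$C_G=\|G\|_\infty,\qquad c_\ell=\limsup_{K\to\infty}\big\|(I-\Pi_K)G^\dagger\Pi_{K-\ell}\big\|_2.$$

**Discussion.** Of the assumptions [A1]–[A7] in [1], [A1] implies [B1], and [A2]–[A5] imply [B2]. Assumption [A4] says that $x^*\in\mathrm{Lip}(2)$. The constant $c$ of [A6], as used in [1, Lemma 3.3], bounds $\|(I-\Pi_K)G^\dagger\Pi_K\|_2$ for all $K$, so $c_0\le c$. Assumption [A7] is $cC_G<1/4$. We read the Lipschitz condition in [A2] on bounded sets, as the eigenvalue examples of [1] require.

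We call $\ell$ *admissible* if there is $\beta>0$ such that, for all large $K$,

$$\|\Pi_K(G^T\lambda)\|_W\ge\beta\|\lambda\|_W,\qquad\lambda\in\mathcal P_{K-\ell}^p.\tag{3.2}$$

We call $\rho$ *exact* if $H+\rho G^TG$ is positive definite on $\Omega$ and, for every $\delta>0$, there is $\kappa>0$ such that

$$L_\rho(x,\lambda^*)-f^*\ge\kappa\big(1+|x|+|g(x)|\big)\quad\text{whenever }\omega\in\Omega,\ |x-x^*(\omega)|\ge\delta.\tag{3.3}$$

### 3.3. Solvability and convergence results

We first show that admissible $\ell$ and exact $\rho$ exist, and give conditions under which they can be zero.

**Lemma 3.1.** *Assume [B2].*

*(a) If $c_\ell C_G<1$, then $\ell$ is admissible. In particular, $\ell=0$ is admissible if $cC_G<1$.*

*(b) Every sufficiently large $\ell$ is admissible.*

*(c) If $m=p=1$ and $W$ is of type (J), then $\ell=0$ is admissible.*

**Proof.** (a) For $\lambda\in\mathcal P^p_{K-\ell}$ we have $\|\lambda\|_W^2=\langle(G^T\lambda)^TG^\dagger\lambda\rangle$. Splitting this scalar product with $\Pi_K$ and $I-\Pi_K$ gives

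$$\|\lambda\|_W^2\le\|G^\dagger\|_\infty\|\Pi_K(G^T\lambda)\|_W\|\lambda\|_W+C_G(c_\ell+o(1))\|\lambda\|_W^2.$$

This implies (3.2).

(b) For a matrix polynomial $B$ of degree at most $\ell$, we have $(I-\Pi_K)B\Pi_{K-\ell}=0$. Hence $c_\ell\le\min_B\|G^\dagger-B\|_\infty$, which tends to zero as $\ell\to\infty$.

(c) Otherwise there are unit vectors $\lambda_K\in\mathcal P_K$, along a subsequence, with $\Pi_K(G_i\lambda_K)\to0$ for each entry $G_i$ of $G$. Pass to an edge limit $V\in\mathcal H^2$. Lemma 2.3 gives $G_i(\cos\theta)V\perp\mathcal H^2$, and then $G_i(\cos\theta)|V|^2=0$ for all $i$. Since $G$ never vanishes, $V=0$. By Lemma 2.3(c), $(I-\Pi_K)(G^T\lambda_K)\to0$. Thus $\|G^T\lambda_K\|_W\to0$, which contradicts $\min|G|>0$. □

**Lemma 3.2.** *Assume [B2] and [B3].*

*(a) Under [B4], every sufficiently large $\rho$ is exact.*

*(b) Suppose that $L_0(x,\lambda^*)-f^*\ge\kappa|x-x^*|^2$ and $|g(x)|\le C(1+|x|^2)$ everywhere, with $\kappa>0$. Then every $\rho\ge0$ is exact. This includes uniformly strongly convex $f$ with affine $g$.*

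**Proof.** Part (b) follows directly from the definition.

For (a), at each $\omega$ the matrix $H+\rho G^TG$ is positive definite for large $\rho$, by Finsler's lemma. By compactness and monotonicity in $\rho$, one value $\rho_1\ge1$ works on all of $\Omega$. Taylor's formula gives $\delta_1>0$ such that $L_{\rho_1}(x,\lambda^*)>f^*$ for $0<|x-x^*|\le\delta_1$. The same then holds for all $\rho\ge\rho_1$.

For $\rho\ge1$ we have $L_\rho(x,\lambda^*)-f^*\ge a|x|+|g(x)|-C$. Hence the inequality in (3.3) holds for $|x|\ge R$, with $R$ independent of $\rho$.

At each point of the compact set $\{|x|\le R,\ |x-x^*|\ge\delta_1\}$, the quantity $L_\rho(x,\lambda^*)-f^*$ is nondecreasing in $\rho$ and eventually positive. Indeed, it tends to infinity if $g\ne0$, and it is positive by [B4] if $g=0$. By compactness it is positive on the whole set for large $\rho$.

For such $\rho$, we therefore have $L_\rho(x,\lambda^*)>f^*$ whenever $x\ne x^*$. Compactness and the bound for $|x|\ge R$ now give (3.3) for every $\delta$. □

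The next four lemmas transfer stability from $\|\cdot\|_2$ to $\|\cdot\|_q$. In Lemmas 3.3–3.5, $W$ is of type (J) and $q$ is fixed.

**Notation.** Let $\Delta_K=\{k\in\mathbb N_0^m:k_1+\dots+k_m\le K\}$. For $k\in\Delta_K$, put $k_0=K-k_1-\dots-k_m$ and

$$\tau_N(k)=\big(\min\{k_i,N\}\big)_{i=0}^m.$$

This records the distances from $k$ to the faces of $\Delta_K$, truncated at $N\ge1$. An operator $X$ on $\mathcal P_K^{n+p}$ has matrix blocks $X(k',k)$ in the basis $P_k$. We set $X(k',k)=0$ for $k'\notin\Delta_K$. We call $X$ *$N$-local* if $X(k+j,k)$ vanishes for $|j|_1>N$ and depends only on $j$ and $\tau_N(k)$.

**Lemma 3.3.** *The product of an $N$-local and an $N'$-local operator is $(N+N')$-local. Every $N$-local operator satisfies*

$$\|X\|_q\le CN^{2m+1}\|X\|_2,$$

*with $C$ independent of $X$, $N$, and $K$.*

**Proof.** Suppose $\tau_{N+N'}(k)=\tau_{N+N'}(\tilde k)$ and $|j'|_1\le N'$. Then $k+j'\in\Delta_K$ if and only if $\tilde k+j'\in\Delta_K$. In that case $\tau_N(k+j')=\tau_N(\tilde k+j')$. The first claim follows from

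$$(XY)(k+j,k)=\sum_{j':\,k+j'\in\Delta_K}X(k+j,k+j')\,Y(k+j',k).$$

The map $\tau_N$ has at most $(N+1)^{m+1}$ level sets. Each is cut out by at most $2(m+1)$ inequalities $k_i\le t$ or $k_i\ge t$, with $0\le i\le m$. By (2.4), restriction to a level set is uniformly bounded in $\|\cdot\|_q$.

Now $X$ is a sum of at most $(2N+1)^m(N+1)^{m+1}$ terms. Each consists of such a restriction, an index shift, and multiplication by one block of $X$. Every block has norm at most $\|X\|_2$, and the bound follows. □

We call a sequence $(X_K)$ of operators on $\mathcal P_K^{n+p}$ *almost local* if it is bounded in both norms and the following holds for some $C,\eta>0$. For all $K$ and $N$, there is an $N$-local $Y$ with

$$\|X_K-Y\|_2+\|X_K-Y\|_q\le CN^{-\eta}.$$

Linear combinations and products of almost local sequences are almost local. The sequence $(S_K)$ is almost local, since it is bounded and is $N$-local for $N\ge\ell$.

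**Lemma 3.4.** *If $A(\omega)$ is a Hölder continuous square matrix of order $n+p$, then the sequence of operators $v\mapsto\Pi_K(Av)$ is almost local.*

**Proof.** All estimates below hold in both norms. Let $J_i$ be multiplication by $\omega_i$ on the space of all polynomials. For a large integer $d$, put $N_1=d^{m+3}$. Define $\tilde J_i$ by replacing $a_j$ and $b_j$ in (2.2) by $1/2$ and $0$ for $j\ge N_1$. Restriction to a slice $\{k_i=j\}$ is uniformly bounded by (2.4). Hence

$$\|\tilde J_i-J_i\|\le C\sum_{j\ge N_1}j^{-2}\le C/N_1.$$

Drop the index $i$, and put $E=\tilde J-J$. Let $T_j$ and $U_j$ be the Chebyshev polynomials of the first and second kinds. Their recurrence gives

$$T_j(\tilde J)-T_j(J)=U_{j-1}(J)E+2\sum_{l=1}^{j-1}U_{j-1-l}(J)\,E\,T_l(\tilde J).$$

The multiplication operators satisfy $\|T_l(J)\|\le1$ and $\|U_l(J)\|\le l+1$. For large $d$ we have $2d^2\|E\|\le1$. Induction on $j\le d$ then yields

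$$\|T_j(\tilde J)\|\le2,\qquad\|T_j(\tilde J)-T_j(J)\|\le2j^2\|E\|.\tag{3.4}$$

Let $A\in\mathrm{Lip}(\sigma)$ with $0<\sigma\le1$. By (2.1), there is a polynomial $A_d=\sum_{|\nu|_1\le d}A_\nu\prod_iT_{\nu_i}(\omega_i)$ with $\|A-A_d\|_\infty\le Cd^{-\sigma}$. Its coefficients satisfy $|A_\nu|\le2^m\|A_d\|_\infty\le C$. Set $\tilde A=\sum_\nu A_\nu\prod_iT_{\nu_i}(\tilde J_i)$. By (3.4),

$$\|\tilde A-A_d\|\le Cd^{m+2}/N_1=C/d.$$

By Lemma 2.2, $\Pi_K\tilde A$ is therefore within $Cd^{-\sigma}$ of $\Pi_KA$.

The operator $\tilde A$ has bandwidth $d$. For $k_i\ge N_1+d$, the entry $(k_i+j_i,k_i)$ of $T_{\nu_i}(\tilde J_i)$ does not depend on $k_i$. Hence $\Pi_K\tilde A$ is $(N_1+d)$-local on $\mathcal P_K^{n+p}$. This proves the claim with $\eta=\sigma/(m+3)$. For the finitely many remaining small $N$, take $Y=0$. □

**Lemma 3.5.** *If $(X_K)$ is almost local and $r=\sup_K\|X_K\|_2<1$, then $\sup_K\|(I-X_K)^{-1}\|_q<\infty$.*

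**Proof.** The sequence $\mu_j=\sup_K\|X_K^j\|_q$ is submultiplicative, so $\mu=\lim\mu_j^{1/j}$ exists. By the Neumann series, it suffices to prove $\mu<1$.

Suppose $\mu\ge1$. Choose $r_1\in(r,1)$, then $t>1$ with $t^{2m+1}r_1<1$, and then $\mu<R_0<R_1<t^\eta\mu$. There is $M$ with $\mu_j\le MR_0^j$ for all $j\ge0$.

Given $j$, take $N=\lceil t^j\rceil$ and an $N$-local $Y$ within $\varepsilon=Ct^{-\eta j}$ of $X_K$ in both norms. For large $j$ we have $r+\varepsilon\le r_1$ and $R_0+M\varepsilon\le R_1$.

Expand $Y^j=(X_K+(Y-X_K))^j$. A term with $l$ factors $Y-X_K$ contains at most $l+1$ powers of $X_K$, so its norm is at most $M^{l+1}R_0^{j-l}\varepsilon^l$. Therefore

$$\|Y^j-X_K^j\|_q\le M\big[(R_0+M\varepsilon)^j-R_0^j\big]\le M^2\varepsilon jR_1^{j-1}.$$

Since $Y^j$ is $jN$-local, Lemma 3.3 also gives

$$\|Y^j\|_q\le C(jN)^{2m+1}r_1^j.$$

Both bounds are uniform in $K$. Adding them and taking $j$th roots, we obtain

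$$\mu\le\max\{R_1t^{-\eta},\,t^{2m+1}r_1\}<\mu,$$

a contradiction. □

For a square matrix function $A$ of order $n+p$, let $A_K:Z_K\to Z_K$ be the map $v\mapsto S_K(Av)$. We call $A$ *stable* if $A_K$ is invertible with $\|A_K^{-1}\|_2\le C$ for all large $K$.

Brezzi's theorem [4] gives the following criterion. For bounded symmetric $B$, the matrix

$$A=\begin{pmatrix}B&G^T\\G&0\end{pmatrix}\tag{3.5}$$

is stable if $\ell$ is admissible and, for some $\kappa>0$ and all large $K$,

$$\langle u^TBu\rangle\ge\kappa\|u\|_W^2\quad\text{for all }u\in\mathcal P_K^n\text{ with }\Pi_{K-\ell}(Gu)=0.\tag{3.6}$$

**Lemma 3.6.** *If $A$ is Hölder continuous and stable, then $\|A_K^{-1}\|_q\le C_q$ for every allowed $q$ and all large $K$.*

**Proof.** For type (N) there is nothing to prove. For type (J), put $\gamma=\|A\|_\infty^{-2}$ and

$$X_K=S_K-\gamma(S_KA^TS_K)(S_KAS_K).$$

This sequence is almost local by Lemma 3.4. The operator $X_K$ equals $I-\gamma A_K^TA_K$ on $Z_K$ and vanishes on the orthogonal complement of $Z_K$. Stability gives $\|X_K\|_2\le r<1$ for large $K$. The claim follows from Lemma 3.5 and the identity $A_K^{-1}=\gamma(I-X_K)^{-1}A_K^T$ on $Z_K$. □

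**Lemma 3.7.** *Let $z^*\in\mathrm{Lip}(s)$ with $s>s_W$. On a tube around $z^*$, let $\Phi(z,\omega)\in\mathbb R^{n+p}$ be continuous, with $\nabla_z\Phi$ Lipschitz in $z$ uniformly in $\omega$. Suppose that $\Phi(z^*)=0$ and that $A=\nabla_z\Phi(z^*)$ is Hölder continuous and stable. Then for all large $K$ there is $z_K\in Z_K$ with $S_K\Phi(z_K)=0$ and*

$$\|z_K-z^*\|_W\le C\|z^*-S_Kz^*\|_W,\qquad\|z_K-z^*\|_\infty\le C_\varepsilon K^{s_W-s+\varepsilon}\quad(\varepsilon>0).\tag{3.7}$$

**Proof.** Write $\Phi(z^*+e)=Ae+R(e)$. Then $R(0)=0$ and, pointwise in the tube,

$$|R(e)-R(e')|\le C\max\{|e|,|e'|\}\,|e-e'|.\tag{3.8}$$

By (2.1), choose $y_K\in Z_K$ so that $d_K=y_K-z^*$ satisfies $\|d_K\|_\infty\le CK^{-s}$. Choose $q$ with $s_q<s$. For $u\in Z_K$, the equation $S_K\Phi(y_K+u)=0$ says that $u$ is a fixed point of

$$\mathcal T(u)=-A_K^{-1}S_K\big(Ad_K+R(d_K+u)\big).$$

Lemmas 2.2 and 3.6 give $\|\mathcal T(0)\|_q\le C_0K^{-s}$. On the ball $\|u\|_q\le2C_0K^{-s}$ we have $\|d_K+u\|_\infty\le CK^{s_q-s}\to0$. For large $K$, the map $\mathcal T$ is thus defined on this ball, and by (3.8) its Lipschitz constant there is at most $1/2$. It maps the ball into itself and has a fixed point $u$.

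Put $z_K=y_K+u$ and $e=z_K-z^*$, so that $\|e\|_\infty\to0$. With $v=z^*-S_Kz^*$, we have $e+v\in Z_K$ and

$$A_K(e+v)=S_K(Av-R(e)).$$

For every allowed exponent $q'$, it follows that $\|e\|_{q'}\le C\|v\|_{q'}+C\|e\|_\infty\|e\|_{q'}$. For large $K$, therefore,

$$\|e\|_{q'}\le C\|v\|_{q'}=C\|(I-S_K)d_K\|_{q'}\le CK^{-s}.$$

The case $q'=2$ is the first estimate in (3.7). Lemma 2.2 applied to $u=e-d_K$ gives $\|e\|_\infty\le CK^{s_{q'}-s}$. Choosing $q'$ with $s_{q'}\le s_W+\varepsilon$ proves the second. □

**Theorem 3.8 (solvability).** *Assume [B2], let $x^*\in\mathrm{Lip}(s)$ with $s>s_W$, and let $\ell$ be admissible. Then, for all large $K$, (SO($K,\ell,\rho$)) has feasible points $\bar x_K$ with*

$$\|\bar x_K-x^*\|_W\le C\|x^*-\Pi_Kx^*\|_W,\qquad\|\bar x_K-x^*\|_\infty\to0.$$

*If [B1] also holds, the problem has a solution for these $K$ and every $\rho\ge0$.*

*In particular, under [B1], [B2], and this smoothness condition, the original problem (SO($K$)) is solvable for all large $K$ if $cC_G<1$, or if $m=p=1$ and $W$ is of type (J).*

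**Proof.** Apply Lemma 3.7 with $z^*=(x^*,0)$ and

$$\Phi(x,\lambda,\omega)=\big(x-x^*(\omega)+G(\omega)^T\lambda,\ g(x,\omega)\big).$$

Its Jacobian at $z^*$ is (3.5) with $B=I$, which is stable. The first component of $z_K$ is the required feasible point.

The feasible set is closed, so it remains to show that $F_\rho$ is coercive on $\mathcal P_K^n$. Let $\|x_j\|_W\to\infty$. Along a subsequence, $x_j/\|x_j\|_W$ tends to a nonzero polynomial $u$. By [B1], $f$ is bounded below, and $f(x_j(\omega),\omega)\to\infty$ wherever $u(\omega)\ne0$. Fatou's lemma gives $F_\rho(x_j)\to\infty$ along this subsequence, which proves coercivity. The last statement follows from Lemma 3.1. □

**Theorem 3.9 (convergence).** *Assume [B2] and [B3], and let $x^*,\lambda^*\in\mathrm{Lip}(s)$ with $s>s_W$. Let $\ell$ be admissible and $\rho$ exact. For all large $K$, (SO($K,\ell,\rho$)) has exactly one global minimizer $x_K$. It has a unique multiplier $\lambda_K$, and for every $\varepsilon>0$,*

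$$\begin{aligned}\|x_K-x^*\|_W+\|\lambda_K-\lambda^*\|_W&\le C\big(\|x^*-\Pi_Kx^*\|_W+\|\lambda^*-\Pi_{K-\ell}\lambda^*\|_W\big)\le CK^{-s},\\ \|x_K-x^*\|_\infty+\|\lambda_K-\lambda^*\|_\infty&\le C_\varepsilon K^{s_W-s+\varepsilon}.\end{aligned}\tag{3.9}$$

*If $t\ge0$ and $s>t+m/2$, then $z_K=(x_K,\lambda_K)$ also satisfies, in any orthonormal polynomial basis graded by degree,*

$$\sup_K\sum_k|\langle z_KP_k\rangle|\,(\deg P_k)^t<\infty.\tag{3.10}$$

**Proof.** Apply Lemma 3.7 to $\Phi=\nabla_zL_\rho$ and $z^*=(x^*,\lambda^*)$. The Jacobian is (3.5) with $B=H+\rho G^TG$, which is uniformly positive definite. We obtain a solution $z_K$ of (3.1) that satisfies (3.9).

To prove global optimality, define for $y\in\mathbb R^n$

$$\Psi_K(y,\omega)=L_\rho(y,\lambda_K)-L_\rho(x_K,\lambda_K)-\nabla_xL_\rho(x_K,\lambda_K)^T(y-x_K).$$

Choose $\delta>0$ so that $\nabla_{xx}^2L_\rho$ is uniformly positive definite for $|x-x^*|\le\delta$ and $|\lambda-\lambda^*|\le\delta$. For large $K$, $z_K$ lies in this set. Hence $\Psi_K(y,\omega)>0$ when $|y-x^*|\le\delta$ and $y\ne x_K(\omega)$.

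Uniform convergence of $z_K$ and $\nabla_xL_\rho(z^*)=0$ give, uniformly in $y$ and $\omega$,

$$\Psi_K(y,\omega)\ge L_\rho(y,\lambda^*)-f^*-o(1)\big(1+|y|+|g(y)|\big).$$

By (3.3), $\Psi_K$ is also positive for $|y-x^*|\ge\delta$ once $K$ is large.

Now let $y\in\mathcal P_K^n$ be feasible. The terms $\lambda_K^Tg(y)$ and $\lambda_K^Tg(x_K)$ have mean zero. So does $\nabla_xL_\rho(z_K)^T(y-x_K)$, by (3.1). Consequently,

$$F_\rho(y)-F_\rho(x_K)=\langle\Psi_K(y(\omega),\omega)\rangle,$$

which is positive unless $y=x_K$.

Since $\nabla_xg(x_K)\to G$ uniformly, (3.2) holds for $\nabla_xg(x_K)$ with constant $\beta/2$. The multiplier is therefore unique.

Finally, Cauchy–Schwarz and (2.1) bound the sum of $|\langle z^*P_k\rangle|(\deg P_k)^t$ over $2^j<\deg P_k\le2^{j+1}$ by $C2^{j(t+m/2-s)}$. These bounds are summable. The corresponding sum for $z_K-z^*$ over $\deg P_k\le K$ is at most $CK^{t+m/2}\|z_K-z^*\|_W\le CK^{t+m/2-s}$. This proves (3.10). □

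**Discussion.** Theorem 3.8 contains Theorems 3.8 and 3.9 of [1]. Estimate (3.10) is the uniform smoothness bound that [1, Theorem 3.10] takes as a hypothesis. Our Theorem 3.9 replaces that hypothesis by conditions on (O) and on $\rho$, and gives rates for the whole sequence. Section 4.5 shows that second-order conditions and uniqueness alone would not suffice.

## 4. Applications and Examples

### 4.1. Parametric Eigenvalue Problems

For the one-parameter eigenvalue problem studied in [1], we need neither a variation bound nor any change in the method, provided that the eigenvalue is simple.

**Corollary 4.1.** *Let $m=1$ and let $W$ be of type (J). Let $Q\in\mathrm{Lip}(s)$, $s>s_W$, be a symmetric matrix whose smallest eigenvalue $\lambda^*(\omega)$ is simple on $[-1,1]$, with continuous unit eigenvector $x^*$. Take $f=x^TQx$ and $g=1-|x|^2$. For all large $K$, (SO($K$)) has a strict local minimizer that, together with its multiplier, satisfies (3.9) with $\ell=0$.*

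**Proof.** A simple eigenpair depends analytically on the matrix, so $x^*,\lambda^*\in\mathrm{Lip}(s)$. Here $G=-2x^{*T}$ and $H=2(Q-\lambda^*I)$. By Lemma 3.1(c), $\ell=0$ is admissible.

Suppose that (3.6) fails for $B=H$. Along a subsequence there are unit vectors $u_K\in\mathcal P_K^n$ with $v_K=x^{*T}u_K\perp\mathcal P_K$ and $\langle u_K^THu_K\rangle\to0$. The spectral gap gives $\|u_K-v_Kx^*\|_W\to0$.

Pass to edge limits $U$ of $u_K$ and $V$ of $v_K$. By Lemma 2.3, $U_i\in\mathcal H^2$, $V\perp\mathcal H^2$, and $U=x^*(\cos\theta)V$. Each $U_i\overline V=x_i^*(\cos\theta)|V|^2$ is real, hence zero. Thus $V=0$ and $U=0$. Lemma 2.3(c) now gives $v_K=(I-\Pi_K)(x^{*T}u_K)\to0$. Then $u_K\to0$, a contradiction.

Lemma 3.7 therefore supplies a solution $z_K$ of (3.1) satisfying (3.9). If $u\in\mathcal P_K^n$ and $\Pi_K(\nabla_xg(x_K)u)=0$, then $\|\Pi_K(Gu)\|_W\le o(1)\|u\|_W$. By (3.2), $u$ lies within $o(1)\|u\|_W$ of the subspace in (3.6). Hence

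$$\langle u^T\nabla^2_{xx}L_0(z_K)u\rangle\ge(\kappa-o(1))\|u\|_W^2.$$

This is the second-order sufficient condition for (SO($K$)). □

### 4.2. Problems with Inequality Constraints

As in [1], replace $\tilde g_i(x,\omega)\le0$ by $g_i=\tilde g_i(x,\omega)+\xi_i^2=0$. Where the active set changes, the optimal slacks are in general only $1/2$-Hölder. For Chebyshev weights this is now enough.

**Corollary 4.2.** *Let $W$ be the tensor Chebyshev weight in any dimension. Let $f$ and $\tilde g$ be twice continuously differentiable in $(x,\omega)$, with $f$ uniformly strongly convex and each $\tilde g_i$ convex in $x$. Suppose that each problem is feasible and that the active constraint gradients at its solution are linearly independent. Fix $\rho>0$ and an $\ell$ admissible for the slack formulation; every large $\ell$ is admissible. Then (SO($K,\ell,\rho$)) is solvable for all large $K$, and every solution $(x_K,\xi_K)$ satisfies $\|x_K-x^*\|_W\le CK^{-1/2}$.*

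**Proof.** Linear independence and strong second-order sufficiency imply that $x^*$ and the multiplier $\lambda^*\ge0$ are Lipschitz [12]. Thus $y^*=(x^*,\xi^*)\in\mathrm{Lip}(1/2)$, where $\xi_i^*=\sqrt{-\tilde g_i(x^*)}$. The Jacobian $[\nabla_x\tilde g,\ 2\operatorname{diag}\xi^*]$ has full row rank, so [B2] holds.

Theorem 3.8 gives feasible points $\bar y_K$ converging uniformly to $y^*$, with $\|\bar y_K-y^*\|_W\le CK^{-1/2}$. On a feasible level set, the objective bounds $x$, and the identities $\langle\xi_i^2\rangle=-\langle\tilde g_i(x)\rangle$ bound $\xi$. A solution therefore exists.

Put $r_K=\lambda^*-\Pi_{K-\ell}\lambda^*$, so that $\|r_K\|_W\le C/K$. For feasible $y=(x,\xi)$, strong convexity and $\lambda^*\ge0$ give

$$F_\rho(y)=\langle L_0(y,\lambda^*)\rangle-\langle r_K^Tg(y)\rangle+\frac\rho2\|g(y)\|_W^2\ge\langle f^*\rangle+\kappa\|x-x^*\|_W^2-\frac{\|r_K\|_W^2}{2\rho}.$$

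Since $\nabla_yL_0(y^*,\lambda^*)=0$, the same identity gives $F_\rho(\bar y_K)\le\langle f^*\rangle+C/K$. Comparing the two bounds proves the estimate. □

### 4.3. The Smoothness Threshold

Let $W$ be of type (J). After reflecting coordinates, assume $\alpha_i\ge\beta_i$. Write $\mathbf 1=(1,\dots,1)$ and

$$D_K(b)=(\Pi_Kb-\Pi_{K-1}b)(\mathbf 1)=\langle b\,\Gamma_K\rangle,\qquad\Gamma_K=\sum_{|k|_1=K}P_k(\mathbf 1)P_k.$$

**Lemma 4.3.** *For every $s>0$ there is a function $b$ with $\limsup_KK^{s-s_W}|D_K(b)|>0$ that belongs to $\mathrm{Lip}(s')$ for all $0<s'<s$. If $m\ge2$, it can be chosen in $\mathrm{Lip}(s)$.*

**Proof.** We first show that, for smooth $\chi$,

$$\lim_{N\to\infty}\frac{D_{mN}(\chi P_{N\mathbf 1})}{P_{N\mathbf 1}(\mathbf 1)}=\frac1\pi\int_0^\pi\chi(\cos\theta,\dots,\cos\theta)\,d\theta.\tag{4.1}$$

For polynomial $\chi$, (2.2) shows that $\langle\chi P_{N\mathbf 1}P_{N\mathbf 1+j}\rangle$ tends to the $j$th Fourier coefficient of $\chi(\cos\theta_1,\dots,\cos\theta_m)$. By (2.3), $P_{N\mathbf 1+j}(\mathbf 1)/P_{N\mathbf 1}(\mathbf 1)\to1$. Summing over $j_1+\dots+j_m=0$ gives (4.1). For $\chi$ of degree $d$, the quotient in (4.1) is bounded by $C(d+1)^m\|\chi\|_\infty$, uniformly in $N$. Expansion in a Chebyshev series therefore extends (4.1) to smooth $\chi$.

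Fix a smooth $\chi\ge0$ with compact support in $(-1,1)^m$ and $\chi(0)>0$. If $m=1$, set $u=N^{-s}\chi P_N$.

If $m\ge2$, let $\psi$ be a smooth function of the distance to the line $\mathbb R\mathbf 1$, equal to $1$ within distance $1$ and to $0$ beyond distance $2$. For $0<\delta\le1/2$ and $N\ge1/\varepsilon$, set

$$u(\omega)=N^{-s}\chi(\omega)\big[\psi(\omega/\varepsilon)-\psi(N\omega/\delta)\big]P_{N\mathbf 1}(\omega).$$

This function is supported at distances between $\delta/N$ and $2\varepsilon$ from the line.

By (4.1) and (2.3), the contribution of $\psi(\omega/\varepsilon)$ to $N^{s-s_W}D_{mN}(u)$ tends to a number $\gamma>0$ independent of $\varepsilon$. On the support of $\chi$, both $W$ and $P_{N\mathbf 1}$ are bounded, and $|\Gamma_{mN}|\le CN^{m-1+s_W}$. The second cutoff occupies volume at most $C(\delta/N)^{m-1}$, so it contributes at most $C\delta^{m-1}$ in absolute value. Fix $\delta$ so that this is below $\gamma/4$.

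For $m=1$, define $\gamma$ by the same limit without cutoffs. In both cases, all sufficiently large $N$ satisfy

$$N^{s-s_W}D_{mN}(u)\ge\gamma/2,\qquad\|\partial^\nu u\|_\infty\le C_\nu N^{|\nu|_1-s},\tag{4.2}$$

with $C_\nu$ independent of $N$ and $\varepsilon$.

Choose such functions $u_j$ successively, with $N_j\ge2^j$ and, if $m\ge2$, with $2\varepsilon_j<\delta/N_{j-1}$. Let $N_j$ grow so fast that

$$N_j^{s-s_W}\sum_{i\ne j}|D_{mN_j}(u_i)|\le\gamma/4\quad\text{for all }j.$$

The terms with $i<j$ can be made small because $D_K$ of a smooth function decays faster than any power of $K$. Those with $i>j$ can be made small because $\|u_i\|_\infty\le CN_i^{-s}$.

Then $b=\sum_ju_j$ has the required lower bound. By (4.2), the $\mathrm{Lip}(s')$ norm of $u_j$ is at most $CN_j^{s'-s}$, so $b\in\mathrm{Lip}(s')$ for $s'<s$. If $m\ge2$, the supports are disjoint. At most two terms then contribute to the difference of a derivative of $b$ at two points. Since the $\mathrm{Lip}(s)$ norms of the $u_j$ are bounded, $b\in\mathrm{Lip}(s)$. □

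Consider now the problem

$$\min\ x_1^2+(x_2-1)^2\quad\text{subject to}\quad x_1-b(\omega)=0,\quad(x_1-b(\omega))^2+x_2^2-1=0.\tag{4.3}$$

Its solution is $x^*=(b,1)$, with $\lambda^*=(-2b,0)$. The Jacobian $G=\operatorname{diag}(1,2)$ is constant, so $c=0$. For continuous $b$, [B1]–[B4] hold and $\rho=0$ is exact.

**Theorem 4.4.** *Let $W$ be of type (J). There is a continuous $b$ such that (SO($K$)) for (4.3) is infeasible for infinitely many $K$. If $s_W>0$, then $b$ can be taken in $\mathrm{Lip}(s)$ for all $0<s<s_W$, and in $\mathrm{Lip}(s_W)$ when $m\ge2$.*

**Proof.** At a feasible point, the first constraint forces $x_1=\Pi_Kb$. Testing the second against $v^2$, where $\deg v\le K/2$, gives $\|v(\Pi_Kb-b)\|_W\le\|v\|_W$. Hence

$$\|v\,\Pi_Kb\|_W\le(1+\|b\|_\infty)\|v\|_W.$$

Let $\Lambda(d)=\sum_{k\in\{0,\dots,d\}^m}P_k(\mathbf 1)^2$. By (2.3), $\Lambda(d)\asymp(d+1)^{2s_W+m}$. Take $d=\lfloor K/(2m)\rfloor$ and $v=\sum_{k\in\{0,\dots,d\}^m}P_k(\mathbf 1)P_k$. Then $v(\mathbf 1)=\|v\|_W^2=\Lambda(d)$.

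Cauchy–Schwarz gives $|(v\,\Pi_Kb)(\mathbf 1)|\le\Lambda(2K)^{1/2}\|v\,\Pi_Kb\|_W$. Feasibility therefore implies

$$|\Pi_Kb(\mathbf 1)|\le C_1(1+\|b\|_\infty),\tag{4.4}$$

where $C_1$ depends only on $W$.

If $s_W>0$, take $b$ from Lemma 4.3 with $s=s_W$. Scale it so that $\limsup|D_K(b)|>4C_1$. Then subtract a polynomial so that $\|b\|_\infty\le1$, which does not change $D_K(b)$ for large $K$. For infinitely many $K$, (4.4) fails at $K$ or at $K-1$.

If $s_W=0$, the weight is Chebyshev. Take $b=b(\omega_1)$ so that $b(\cos\theta)$ is a continuous function with unbounded Fourier partial sums at $0$ [18]. Then (4.4) again fails infinitely often. □

**Corollary 4.5.** *For tensor Chebyshev weights, assumptions [A1]–[A7] of [1] guarantee solvability of (SO($K$)) for all large $K$ in every dimension. For tensor Legendre weights, they do so if and only if $m\le3$.*

**Proof.** By [A4], Theorem 3.8 applies with $s=2$ whenever $s_W<2$. For Legendre weights with $m\ge4$, Theorem 4.4 gives $b\in\mathrm{Lip}(m/2)\subset\mathrm{Lip}(2)$. With this $b$, problem (4.3) satisfies [A1]–[A7]. □

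**Note.** Since $x_{K,1}=\Pi_Kb$ in (4.3), Lemma 4.3 with $s>s_W$ also shows that the exponent $s_W-s$ in (3.9) cannot be lowered for weights of type (J).

### 4.4. The Variation Bound

**Proposition 4.6.** *For Legendre or Chebyshev weights with $m\ge2$, there is an analytic problem with one affine constraint that satisfies [A1]–[A6] with $cC_G=1$ and for which (SO($K$)) is infeasible for every $K$.*

**Proof.** Choose $a$ with $\langle\cos a\omega_2\rangle=0$. For Legendre weights take $a=\pi$, and for Chebyshev weights take a zero of the Bessel function $J_0$. Let

$$f=x_1^2+x_2^2,\qquad g=x_1\cos a\omega_2+x_2\sin a\omega_2-e^{\omega_1}.$$

Then $|G|=1$, $G^\dagger=G^T$, and $x^*=e^{\omega_1}G^T$. Thus $C_G=1$, and [A6] holds with $c=1$.

For $x_i\in\mathcal P_K$, the integral $\int x_i\,\phi_K(\omega_1)w_1(\omega_1)\,d\omega_1$ does not depend on the other variables. Both trigonometric factors have mean zero. Hence

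$$\langle g(x)\phi_K(\omega_1)\rangle=-\langle e^{\omega_1}\phi_K(\omega_1)\rangle.$$

The right side is nonzero by Rodrigues' formula, since all derivatives of $e^{\omega_1}$ are positive. □

### 4.5. The Penalty

**Proposition 4.7.** *There is a parameter-independent analytic problem satisfying [A1]–[A7] and [B1]–[B4] for which no sequence of global minimizers of (SO($K$)), $K\to\infty$, has a subsequence converging in $L^2_W$.*

**Proof.** Take $m=n=p=1$, the Chebyshev weight, and

$$f=x^2-\cos\pi x-\varepsilon x,\qquad g=x^2-1,\qquad 2\varepsilon=1+\langle\cos(\pi\sqrt2\,\omega)\rangle>0.$$

Since $f(\pm1)=2\mp\varepsilon$, the unique solution is $x^*=1$. All the stated assumptions hold, with $G=2$ and $c=0$.

For $K\ge1$, the polynomial $\sqrt2\,T_K$ is feasible, because $g(\sqrt2\,T_K)=T_{2K}$. Since $T_K(\omega)$ has the same distribution as $\omega$, its objective value is $2-2\varepsilon$.

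An $L^2_W$ limit of global minimizers would satisfy $x^2=1$ almost everywhere, so its objective value would be at least $2-\varepsilon$. This contradicts the continuity of $F_0$ on $L^2_W$. □

## 5. Conclusions

For tensor Jacobi weights with exponents at least $-1/2$, we have found the smoothness threshold that guarantees solvability of Anitescu's method under the inf-sup condition (3.2). We have also found the optimal constant in his small variation assumption. A fixed reduction of the test degree removes that assumption. Under second-order conditions and with an exact penalty parameter, the discrete global minimizers are unique and converge at the best-approximation rate.

Some questions remain open. For weights of type (N), we do not claim that the exponent $s_W$ is optimal. The eigenvalue result concerns local minimizers and simple eigenvalues. The result for inequality constraints is limited to convex problems and Chebyshev weights, and its rate may not be sharp.
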